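# Small nonlinearities create worst-possible local minima once there are two hidden layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how bad the local minima created by a small nonlinearity can be. Yun, Sra and Jadbabaie showed that a leaky ReLU with slopes $1$ and $\rho=1+\epsilon$ already creates spurious local minima, but theirs fit the data as well as linear regression does. We prove that with two or more hidden layers, for every $\epsilon>0$ and however wide the network is, typical datasets have local minima that ignore all input directions but one, which can be prescribed at will. On Gaussian inputs with exactly linear labels, these minima explain a vanishing fraction of the label variance. One hidden layer cannot do this: on linear data, each of its local minima explains at least a fraction $4\rho/(1+\rho)^2$. The same guarantee, with $\rho^H$ in place of $\rho$, holds at differentiable local minima of networks with $H$ hidden layers of width at least $m-1$, where $m$ is the sample size. Both constants are optimal, and width linear in $m$ is necessary.

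## 1 Introduction

Deep linear networks are the standard example of a nonconvex training problem with a benign loss surface. With squared loss and one output, each of their local minima computes the linear least squares fit (Kawaguchi, 2016; Laurent & von Brecht, 2018b).

Yun et al. (2019) showed that the absence of spurious local minima is fragile. If the activation has slopes $1$ and $1+\epsilon$, then every dataset with distinct inputs that linear models cannot fit has a spurious local minimum. They left open how far local minima can be from global ones, and how this depends on the size of the network.

Their local minima still compute the least squares fit, and are spurious only because the nonlinearity has lowered the global minimum. So a robust form of the linear theory remains conceivable: *every local minimum of a nearly linear network is nearly as good as linear regression.* We show that this fails completely with two hidden layers, and we find the exact constant in two settings where it holds.

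### 1.1 What was known before?

The theorem of Yun et al. has been extended to deep piecewise linear networks (He et al., 2020) and to activations with an affine segment (Ding et al., 2019; Christof & Kowalczyk, 2024). These constructions also emulate the best affine predictor, which can be arbitrarily far from the global optimum (Christof, 2021). Liu (2021) builds local minima that fit groups of samples separately. For smooth activations, Ding et al. (2019) construct spurious local minima at arbitrary width.

If the activation has a constant segment, as ReLU does, dead units make the best constant predictor a local minimum (Christof & Kowalczyk, 2024). This mechanism is unavailable when all slopes are close to one.

On the positive side, certain residual networks have no local minimum worse than a linear predictor, thanks to their skip connection (Shamir, 2018; Kawaguchi & Bengio, 2019). Kawaguchi et al. (2019) express the risk at a differentiable local minimum through a projection that depends on the weights. Laurent & von Brecht (2018a) exclude bad local minima for one leaky ReLU layer with hinge loss and separable data. Wide one-hidden-layer networks have no spurious valleys (Venturi et al., 2019), but this does not bound the risk at non-strict local minima.

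To our knowledge, no earlier result bounds the risk of local minima in terms of the slope ratio, or shows that nearly linear networks can have local minima as bad as a constant predictor.

### 1.2 Contributions and summary of results

Let $R^2$ be the fraction of the label variance that a network explains. Every local minimum has $R^2\ge0$, so $R^2=0$ is the worst possible value.

- Theorem 1 shows that, with two or more hidden layers and any slope ratio $\rho>1$, typical data have local minima that are no better than a function of one prescribed input direction. For Gaussian linear regression this gives $R^2\to0$. See Section 2.
- Theorem 2 gives counterexamples that do not use the kink, including one for every non-affine $C^2$ activation. See Section 3.
- Theorem 3 compares local minima with linear regression when there is one hidden layer, or when the network is wide and differentiable at the point. Theorem 4 shows that the comparison is exact. See Section 4.

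**Notation.** The inputs are the columns $x_i$ of $X\in\mathbb R^{d_x\times m}$, and the labels form a nonconstant row vector $Y$. We write $[x]_k$ for the $k$-th coordinate of $x$. A tilde appends a row of ones to a matrix. A network with hidden widths $d_1,\dots,d_H$ and parameters $\theta=(W_j,b_j)_{j=1}^{H+1}$ computes
$$A_0=X,\qquad Z_j=W_jA_{j-1}+b_j\mathbf 1^T,\qquad A_j=h(Z_j),\qquad \hat Y=Z_{H+1}.$$
Its risk is $\ell(\theta)=\frac12\|\hat Y-Y\|^2$, and $R^2=1-\ell/\ell_{\rm const}$, where $\ell_{\rm const}$ is the risk of the best constant. The value of $R^2$ for the best affine predictor is $R^2_{\rm lin}$. At a local minimum the last layer is optimal, so the residual $r=Y-\hat Y$ is orthogonal to $\mathbf 1^T$, to the rows of $A_H$, and to $\hat Y$.

Throughout, $0<s_-<s_+$ and $\rho=s_+/s_-$. The ReLU-like activation $\bar h$ equals $s_+z$ for $z\ge0$ and $s_-z$ for $z<0$. The opposite order of slopes reduces to this one by replacing $h(z)$ with $-h(-z)$.

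## 2 "ReLU-like" networks: uninformative local minima exist for typical data

### 2.1 Main result and discussion

**Theorem 1.** *Suppose that:*

- *(C1.1) The pairs $(x_i,y_i)$ are i.i.d. from a fixed distribution with all moments finite, and $d_x\ge2$.*
- *(C1.2) Either $(x,y)$ has a positive continuous density, or $x$ has one and $y$ is a nonconstant affine function of $x$.*
- *(C1.3) The activation is $\bar h$.*
- *(C1.4) There are $H\ge2$ hidden layers, and $d_2\ge5$.*

*Fix $v\ne0$ and $\gamma>0$. With probability tending to one as $m\to\infty$, every such network has a local minimum with*
$$R^2\le\frac{\operatorname{Var}(\mathbb E[y\mid v^Tx])}{\operatorname{Var}(y)}+\gamma .$$

The event in the theorem depends only on the data, so the widths and the depth may grow with $m$ at any rate.

The basic example is *Gaussian linear regression*: $x\sim N(0,I)$ and $y=\beta^Tx+\nu$, where $\beta\ne0$ and $\nu$ is independent centered Gaussian noise, possibly zero. Taking $v\perp\beta$ gives local minima with $R^2\le\gamma$. Without noise, every local minimum of the linear network has $R^2=1$. Changing one slope by any amount therefore moves the worst local minimum from the best possible value to, asymptotically, the worst.

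### 2.2 Analysis of Theorem 1

The idea is that a large sample contains a few nearly coplanar points that can hold the first layer in place. The second layer isolates these points and fits them with a very steep slope, so that they outweigh all the other samples. We write $d=d_x$ and $h=\bar h$.

**Step 1: A sufficient condition for local minimality.** Let $z$ be a nonzero affine function that vanishes at $d$ affinely independent inputs, with index set $K$. For an affine function $\zeta$, put
$$\|\zeta\|_K=\sum_{i\in K}|\zeta(x_i)|.$$
This seminorm vanishes exactly on the multiples of $z$.

Partition the indices into cells $C_1,C_2,C_3$. Assume that $z$ is nonconstant on each cell, and that its values on $C_c$ are strictly below its values on $C_{c+1}$. On each cell, take the least squares fit of the labels by $q_c\,h(z(x_i))+e_c$. Let $r$ be the resulting residual, and for affine $z'$ define
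$$g_c(z')=\sum_{i\in C_c}r_i\,h(z'(x_i)).$$
The normal equations give $\sum_{i\in C_c}r_i=0$ and $g_c(z)=0$.

**Lemma 1.** *Suppose there is $\kappa>0$ such that, for all sufficiently small affine $\zeta$,*
$$\sum_c q_c\,g_c(z+\zeta)\le-\kappa\|\zeta\|_K. \tag{1}$$
*Then every network satisfying (C1.3) and (C1.4) has a local minimum whose output is this cellwise fit.*

*Proof.* Give every first-layer unit the preactivation $z$, and let $\phi$ be the average of their outputs. This is the unit splitting of Fukumizu & Amari (2000).

Choose thresholds $t_1,t_2$ that strictly separate the values of $\phi$ on consecutive cells. If $u_k$ is an affine function of $\phi$ and $M$ is large, then
$$h\big(u_k+M(\phi-t_k)\big)-h\big(M(\phi-t_k)\big)$$
equals $s_-u_k$ on the data below $t_k$, and $s_+u_k$ on the data above it. A fifth unit $h(\phi+M)$ is affine in $\phi$ on all the data. Since $s_+\neq s_-$, five second-layer units and a bias can thus produce any three affine functions of $\phi$ on the three cells. We make them produce $q_c\phi+e_c$.

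Any later hidden layer passes this value through one unit, with a large positive bias that is then subtracted. All unused units get bias $1$ and zero weights. Call these parameters $\hat\theta$.

Beyond the first layer, every hidden preactivation is nonzero and has constant sign on each cell. So for $\theta$ near $\hat\theta$, the output on $C_c$ has the form
$$\sum_{j=1}^{d_1}q_{cj}(\theta)\,h(z_j(x_i))+e_c(\theta).$$
Here $z_j$ is the $j$-th first-layer preactivation, and $q_{cj}$ is continuous with $q_{cj}(\hat\theta)=q_c/d_1$.

Each $g_c$ is Lipschitz and vanishes on the positive multiples of $z$. Hence $|g_c(z+\zeta)|=O(\|\zeta\|_K)$ for small $\zeta$. By (1), as $\theta\to\hat\theta$,
$$\langle r,\hat Y(\theta)\rangle=\sum_j\sum_c q_{cj}(\theta)g_c(z_j)\le\sum_j\Big(-\frac{\kappa}{d_1}+o(1)\Big)\|z_j-z\|_K\le0 .$$
Since $\langle r,\hat Y(\hat\theta)\rangle=0$, convexity of the square gives
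$$\ell(\theta)\ge\ell(\hat\theta)-\langle r,\hat Y(\theta)-\hat Y(\hat\theta)\rangle\ge\ell(\hat\theta).\qquad\square$$

**Step 2: A trap made of $n=d+4$ points.** We construct points $u_a\in\mathbb R^d$ with linear labels $y_a=[u_a]_2$, such that this single cell satisfies (1) with $z(u)=[u]_1$. We first prescribe the first coordinates, the residuals $r_a$, and auxiliary weights $\xi_a$:

| $a$ | $a\in K=\{1,\dots,d\}$ | $d+1$ | $d+2$ | $d+3$ | $d+4$ |
|---|---|---|---|---|---|
| $h([u_a]_1)$ | $0$ | $1$ | $2$ | $-1$ | $-2$ |
| $r_a$ | positive, not all equal, with sum $2$ | $-3$ | $2$ | $-3$ | $2$ |
| $\xi_a$ | $(s_++s_-)/2$ | $s_+$ | $s_+$ | $s_-$ | $s_-$ |

Next, set
$$q=-\frac{\sum_a\xi_ar_a^2}{s_+-s_-}<0,\qquad y_a=[u_a]_2=q\,h([u_a]_1)+r_a .$$
Coordinates $3,\dots,d$ are zero outside $K$. On $K$, choose them as vectors in $\mathbb R^K$ forming a basis of the orthogonal complement of $\mathbf 1$ and $(r_a)_{a\in K}$. The points in $K$ are then affinely independent.

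The table gives $\sum_ar_a=0$ and $\sum_ar_ah([u_a]_1)=0$. So the least squares fit on this cell has slope $q$ and residual $r$. Moreover,
$$\sum_ar_a\xi_a\,\zeta(u_a)=0\quad\text{for every affine }\zeta. \tag{2}$$
Indeed, for $\zeta=1$ and $\zeta=[u]_1$ this is read off the table. For $\zeta=[u]_2$ the sum is $q(s_+-s_-)+\sum_a\xi_ar_a^2=0$. For the other coordinates it holds by their choice.

Let $g$ be the function of Step 1 for this cell. Outside $K$ we have $\xi_a=h'(z(u_a))$. Subtracting (2), applied to $z+\zeta$, we obtain for small $\zeta$
$$q\,g(z+\zeta)=q\sum_{a\in K}r_a\big(h(\zeta(u_a))-\xi_a\zeta(u_a)\big)\le-2\kappa\|\zeta\|_K \tag{3}$$
for some $\kappa>0$. The inequality uses $q<0$, together with $r_a>0$ and $s_-<\xi_a<s_+$ on $K$.

This property survives small perturbations of the points and labels. For the perturbed points, let $z$ be the affine function that vanishes on $K$ and has coefficient $1$ on $[u]_1$. Recompute $q$ and $r$ by least squares. The linear functional
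$$\zeta\mapsto\sum_{a\notin K}r_ah'(z(u_a))\zeta(u_a)$$
vanishes at $\zeta=z$, by the normal equations. It therefore equals $-\sum_{a\in K}r_a\xi_a\zeta(u_a)$ for unique numbers $\xi_a$, which restores (2). All these quantities vary continuously.

Consequently there are disjoint closed balls $B_a\subset\mathbb R^{d+1}$, centered at $(u_a,y_a)$, such that the following hold uniformly over all choices of one labeled point from each ball:

- Inequality (3) holds with a fixed $\kappa>0$.
- The coefficients of $z$ are bounded.
- An affine function $\zeta'$ that does not involve $[u]_1$ has coefficients $O(\|\zeta'\|_K)$.

**Step 3: The sample contains a flattened trap.** An invertible affine change of the inputs is absorbed by $(W_1,b_1)$, so assume $[x]_1=v^Tx$. In the noiseless case of (C1.2), also assume $[x]_2=y$. This is possible unless $y$ is a function of $v^Tx$, and in that case an exact fit already satisfies the theorem.

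Divide $[0,1]$ into $m$ windows $I_k$ of length $1/m$ with centers $t_k$, and let $\pi_k=\Pr([x]_1\in I_k)$. Keep only the windows with $\pi_k\le2/m$. There are at least $m/2$ of them.

Put $\delta=m^{-1-1/(2n)}$. Let $B_{ka}$ be the image of $B_a$ under the map that replaces $[u]_1$ by $t_k+\delta[u]_1$ and keeps the other coordinates and the label. For large $m$ it lies over $I_k$. By (C1.2), its probability $p_{ka}$ is at least a constant times $\delta$.

Let $E_k$ be the event that exactly $n$ samples lie over $I_k$, one in each $B_{ka}$. Writing $(m)_n$ for the falling factorial,
$$\Pr(E_k)=(m)_n\,(1-\pi_k)^{m-n}\prod_ap_{ka}\ge c\,(m\delta)^n=c\,m^{-1/2}$$
for a constant $c>0$. For $k\ne l$,
$$\Pr(E_k\cap E_l)=(m)_{2n}(1-\pi_k-\pi_l)^{m-2n}\prod_ap_{ka}p_{la}\le(1-2/m)^{-2n}\Pr(E_k)\Pr(E_l).$$
So the number of events that occur has mean tending to infinity, and variance negligible compared with the squared mean. By Chebyshev's inequality, some $E_k$ occurs with probability tending to one.

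**Step 4: The other samples cannot open the trap.** Fix such a $k$. Let $C_2$ be its $n$ samples, and let $C_1$ and $C_3$ be the samples to the left and to the right of the window. With probability tending to one,
$$\|Y\|^2=O(m),\qquad\sum_i\|x_i\|^2=O(m),\qquad\max_i\|x_i\|\le m^{1/(4n)}.$$

In the original coordinates, the function from Step 2 is
$$z(x)=([x]_1-t_k)/\delta+O(1+\|x\|).$$
It is bounded on $C_2$. Outside $C_2$, its first term has magnitude at least $\frac12m^{1/(2n)}$ and dominates the second. Thus the cells are ordered as Step 1 requires, with $z<0$ on $C_1$ and $z>0$ on $C_3$. Also $\delta z(x_i)=[x_i]_1-t_k+o(1)$, uniformly in $i$.

The cell $C_1$ contains all samples with $[x]_1<0$, and $C_3$ contains all samples with $[x]_1>1$. So, with probability tending to one, the centered sum of squares of $\delta z$ on each is at least a constant times $m$. It follows that $q_1,q_3=O(\delta)$.

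Write a small affine $\zeta$ as a multiple of $z$ plus a function $\zeta'$ that does not involve $[x]_1$. On $C_1$ and on $C_3$ the activation acts linearly and $r$ is orthogonal to $z$. By Cauchy–Schwarz,
$$|q_c\,g_c(z+\zeta)|\le s_+|q_c|\,\Big|\sum_{i\in C_c}r_i\zeta'(x_i)\Big|=O(m\delta)\,\|\zeta\|_K\qquad(c=1,3).$$
Since $m\delta\to0$, adding (3) gives (1) for large $m$. Lemma 1 now provides a local minimum.

It remains to bound its risk. Consider the sample averages of the monomials of degree at most two in $([x]_1,y)$, multiplied by the indicator of $[x]_1<t$ or of $[x]_1>t$. By the uniform law of large numbers, they converge uniformly in $t\in[0,1]$. The limiting Gram matrices of $(1,[x]_1)$ are uniformly nonsingular, and the $n$ bounded points of $C_2$ are negligible.

Hence $2\ell/m$ differs by $o(1)$ from the population mean squared error of a two-piece affine function of $[x]_1$. That error is at least $\mathbb E\operatorname{Var}(y\mid[x]_1)$. Since $2\ell_{\rm const}/m\to\operatorname{Var}(y)$, the theorem follows. $\square$

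## 3 Counterexamples: uninformative local minima without kinks

The trap in Theorem 1 holds samples at the kink of $\bar h$. We now show that smoothness alone does not restore any guarantee.

### 3.1 Main results and discussion

**Theorem 2.** *Let $H\ge2$. In each case below there is a dataset with exactly linear labels that has a local minimum as stated.*

1. *Let $h=\bar h$, $d_1\ge2$ and $d_2\ge4$. The dataset has $m=24(d_1-1)$ points in $\mathbb R^4$. The local minimum has $R^2=0$, and none of its hidden preactivations is zero.*
2. *Let $h$ be any non-affine $C^2$ function, let $d_2>d_1$, and let $\gamma>0$. The inputs lie in $\mathbb R^{d_1+1}$, with repetitions allowed. The local minimum has $R^2\le\gamma$.*

The proofs are in Appendices A1 and A2. Part 1 remains valid when the kink is rounded off in a sufficiently small interval. So it also applies to $C^\infty$ activations with all slopes in $[1,1+\epsilon]$.

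Part 2 covers sigmoid, tanh, arctan and the quadratic, as well as nearly linear functions such as $z+\epsilon\sin z$. The counterexample of Yun et al. (2019, Theorem 2) for smooth activations has a local minimum that matches linear regression. Here linear regression is perfect, and the local minimum explains almost nothing.

## 4 Near-optimality in nearly linear networks

The examples so far use a second hidden layer, together with either a kink or a first layer narrower than the sample. We now show that these ingredients are needed.

### 4.1 Main results and discussion

The exact statement is most naturally written with angles in $[0,\pi/2]$. Define $\alpha$, $\alpha_{\rm lin}$ and $\tau_H$ by
$$\cos^2\alpha=R^2,\qquad\cos^2\alpha_{\rm lin}=R^2_{\rm lin},\qquad\cos^2\tau_H=\frac{4\rho^H}{(1+\rho^H)^2}.$$

**Theorem 3.** *Suppose that all difference quotients of $h$ lie in $[s_-,s_+]$. Let $\hat\theta$ be a local minimum for an arbitrary dataset, and assume one of the following:*

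- *(C3.1) $H=1$.*
- *(C3.2) The activation is differentiable at every hidden preactivation of $\hat\theta$, and $d_1,\dots,d_{H-1}\ge m-1$.*

*Then:*

1. *There is a diagonal matrix $D$ with diagonal entries in $[s_-^H,s_+^H]$ such that $rD\tilde X^T=0$.*
2. *We have $\alpha\le\alpha_{\rm lin}+\tau_H$. In particular, $R^2\ge4\rho^H/(1+\rho^H)^2$ when the labels are linear.*

Part 1 says that the residual satisfies the normal equations of a reweighted linear regression. The theorem needs no genericity and no bound on the weights or on the curvature of $h$. Its proof is in Appendix A3.

**Theorem 4.** *Let $h=\bar h$ and $H\ge1$, and let all hidden widths be at least $2$. There are local minima, with no hidden preactivation equal to zero, that have the following properties.*

1. *For Gaussian linear regression with $d_x\ge2$, the ratio $R^2/R^2_{\rm lin}$ tends to $4\rho^H/(1+\rho^H)^2$ almost surely.*
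2. *For each prescribed $\alpha_{\rm lin}\in[0,\pi/2)$, on a suitable dataset of four points, $\alpha=\min\{\alpha_{\rm lin}+\tau_H,\pi/2\}$.*

The proof is in Appendix A4. Combining Theorems 1, 3 and 4 determines the worst local minimum on the most standard dataset.

**Corollary 5.** *Consider noiseless Gaussian linear regression with $d_x\ge2$ and $h=\bar h$. As $m\to\infty$, the infimum of $R^2$ over local minima converges in probability to the following values.*

| Hidden layers | Widths | Local minima counted | Limit |
|---|---|---|---|
| $H=1$ | $d_1\ge2$ | all | $4\rho/(1+\rho)^2$ |
| $H\ge2$ | all at least $m-1$ | those with no hidden preactivation at the kink | $4\rho^H/(1+\rho^H)^2$ |
| $H\ge2$ | any, with $d_2\ge5$ | all | $0$ |

For $\rho=1+\epsilon$, the middle entry equals $1/\cosh^2(\frac H2\log(1+\epsilon))$. Thus wide networks keep the linear guarantee at differentiable points up to depth of order $1/\epsilon$. Once kinks are counted, it is lost at the second hidden layer.

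## 5 Discussion and future work

The local minima of Yun et al. (2019) can be made as bad as any local minimum can be, on typical data and with an arbitrarily small nonlinearity. Doing so takes exactly one more hidden layer.

Our results concern existence. The minima of Theorem 1 are non-strict, and their slopes grow faster than $m$. We make no claim that gradient descent reaches them, and it would be useful to know which norm constraints exclude them. We have also located the width needed in (C3.2) only up to a factor of about $24$. Finally, the constant in Theorem 3 is optimal over activations with a given slope ratio, but a particular smooth activation might admit a better one.

## References

- C. Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. *JMLR*, 2021.
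- C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. *Constructive Approximation*, 2024. arXiv:2202.12262.
- T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- F. He, B. Wang and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.
- K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.
- K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks*, 2019.
- K. Kawaguchi, J. Huang and L. P. Kaelbling. Effect of depth and width on local minima in deep learning. *Neural Computation*, 2019.
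- T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. *ICML*, 2018a.
- T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018b.
- B. Liu. Spurious local minima are common for deep neural networks with piecewise linear activations. arXiv:2102.13233, 2021.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 1957.
- O. Shamir. Are ResNets provably better than linear predictors? *NeurIPS*, 2018.
- L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019. arXiv:1802.03487.

## A1 Proof of Theorem 2, Part 1

**The data.** Let $n=d_1-2$. Write an input as $(t,y)$ with $t\in\mathbb R^3$, and let its label be $y$. Define
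$$\psi_1(t)=t_1+\sum_{j=1}^nh(t_3-j),\qquad\psi_2(t)=t_2 .$$
On each slab $k<t_3<k+1$, for $k=0,\dots,n$, the functions $\psi_1,\psi_2,t_3$ are affine coordinates. For each slab and each $\sigma\in\{\pm1\}^2$, choose three affinely independent points $t$ in the slab with
$$\sigma_1\psi_1+\sigma_2\psi_2=1,\qquad\sigma_1\psi_1>0,\qquad\sigma_2\psi_2>0.$$
The inputs are $(t,\pm1)$ for these points, so $m=24(n+1)$.

**The network.** Use the first-layer preactivations $t_1+M$ and $t_2+M$, with $M$ large, and $t_3-j$ for $j=1,\dots,n$. On the data, $\psi_1$ and $\psi_2$ are affine combinations of the first-layer outputs.

Use the four second-layer preactivations $\pm\psi_1,\pm\psi_2$. Since $h(u)+h(-u)=(s_+-s_-)|u|$, they can produce $|\psi_1|+|\psi_2|-1$, which is zero on the data. Treat unused units and later layers as in Lemma 1. Call these parameters $\theta_0$. No hidden preactivation vanishes.

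For $\theta$ near $\theta_0$, the output at a data point with signs $\sigma$ is $P_0+\sigma_1P_1+\sigma_2P_2$. Each $P_i$ is an affine combination of the first-layer outputs, whose coefficient vector $p_i$ is continuous in $\theta$. At $\theta_0$ we have $p_0=0$, $P_1=\psi_1$ and $P_2=\psi_2$.

On the data in slab $k$, the $j$-th first-layer output is $D_{jk}(w_j^Tt+\eta_jy+b_j)$, with a fixed $D_{jk}\in\{s_-,s_+\}$. The output at $(t,\pm1)$ is therefore $E(t)\pm F(t)$, where
$$F(t)=\sum_j(p_{0j}+\sigma_1p_{1j}+\sigma_2p_{2j})D_{jk}\eta_j .$$
After multiplying the last layer by $\lambda>0$, the risk is exactly
$$\ell_{\rm const}+\lambda^2\|E\|^2+\lambda^2\|F\|^2-2\lambda\sum_tF(t). \tag{4}$$

**Three estimates.** The following hold near $\theta_0$, with a constant $C$ independent of $\lambda$.

(a) $|\sum_tF(t)|\le C\|p_0\|\|\eta\|$. Indeed, $\sigma_1$ and $\sigma_2$ sum to zero in each slab.

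(b) $\|\eta\|\le C\|F\|$. With the $p_i$ at their values for $\theta_0$, the equation $F=0$ forces $\eta_2=0$, and $\eta_1+\sum_{j\ge3}D_{jk}\eta_j=0$ for all $k$. Subtracting the equations of consecutive slabs gives $\eta_j=0$ for $j\ge3$, and then $\eta_1=0$. So $\eta\mapsto F$ is injective at $\theta_0$, and uniformly so nearby.

(c) $\|p_0\|\le C\|E\|$. On slab $k$ we have $E=Q_0+\sigma_1Q_1+\sigma_2Q_2$, where the $Q_i$ are affine in $t$ and $\nabla Q_0=\sum_jp_{0j}D_{jk}w_j$.

Suppose an arbitrary triple of affine functions gives $E=0$ at the twelve points of the slab. Then there are numbers $\mu_\sigma$ such that, identically on the slab,
$$Q_0+\sigma_1Q_1+\sigma_2Q_2=\mu_\sigma(\sigma_1\psi_1+\sigma_2\psi_2-1).$$
Multiply by $\sigma_1\sigma_2$ and sum over $\sigma$. The left side sums to zero, so $(\mu_\sigma)$ is orthogonal to $\sigma_2$, $\sigma_1$ and $\sigma_1\sigma_2$. Hence $\mu_\sigma$ does not depend on $\sigma$, and $Q_0$ is constant.

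By linear algebra, it follows that $\|\nabla Q_0\|=O(\|E\|)$ on every slab. Finally, the map from $p_0$ to these gradients is injective at $\theta_0$, again by subtracting consecutive slabs, and is uniformly injective nearby. This proves (c).

Together the estimates give $|\sum_tF(t)|\le C^3\|E\|\|F\|$. For $\lambda\ge C^3$, the risk (4) is thus at least $\ell_{\rm const}$, with equality at $\theta_0$. $\square$

## A2 Proof of Theorem 2, Part 2

We use Richter's theorem (Richter, 1957): given a positive measure and finitely many integrable functions, some finitely supported positive measure on the same space gives these functions the same integrals.

**The network.** Let $k=d_1$, and let $f_\theta$ be the network with the given hidden widths on inputs $t\in\mathbb R^k$. Choose $c$ with $h'(c)h''(c)\ne0$, and put $\phi_j=h(c+t_j)-h(c)$. With $k+1$ second-layer units we can form
$$\sum_jh(c+\phi_j)+h\Big(c-\sum_j\phi_j\Big).$$
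At $t=0$ this has zero gradient and the definite Hessian $h''(c)h'(c)^2(I+\mathbf 1\mathbf 1^T)$. Later layers preserve this strict extremum if each applies $h$ near $c$.

Adjusting the output layer, we find a ball $B$ around $0$ and a nonempty open set $U$ of parameters on which $W_1$ is invertible, $f_\theta(0)<0$, and $f_\theta>0$ on $\partial B$.

Let $V_\theta$ be the span of the partial derivatives of $f_\theta$ with respect to the parameters, viewed as $C^1$ functions of $t$. Choose $\theta_0\in U$ to maximize $\dim V_\theta$. Put $f=f_{\theta_0}$, $V=V_{\theta_0}$ and $\Omega=\{t\in B:f(t)<0\}$. Then $f\in V$, by scaling the last layer, and $f=0$ on $\partial\Omega$.

Integration along lines shows that
$$\int_\Omega\nabla u=0\quad\text{for every $C^1$ function $u$ vanishing on }\partial\Omega. \tag{5}$$
Applying this to the components of $f\nabla f$ gives
$$-\int_\Omega f\,\nabla^2f=\int_\Omega\nabla f\,\nabla f^T\succ0. \tag{6}$$
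The matrix is definite because a directional derivative vanishing throughout $\Omega$ would force $f=0$ there.

**The data.** Choose three finite sets:

- $T_0\subset\partial\Omega$, such that any $u\in V$ vanishing on $T_0$ vanishes on $\partial\Omega$.
- $T_1\subset\Omega$, with positive weights $w_t^2$, that integrates over $\Omega$ exactly the entries of $\nabla u$ for $u\in V$, of $\nabla f\nabla f^T$, and of $f\nabla^2f$.
- $T_2\subset\mathbb R^k$, such that any $u\in V$ vanishing on $T_2$ is zero.

The inputs are $N$ copies of $(t,0)$ for $t\in T_0$, the two points $(t,\lambda f(t)\pm w_t)$ for $t\in T_1$, and $(t,\lambda f(t))$ for $t\in T_2$. The label is the last coordinate.

Our candidate is the network $(t,y)\mapsto\lambda f(t)$. Its residual is $\pm w_t$ on the pairs and zero elsewhere. So $\ell=\sum w_t^2$, while $\ell_{\rm const}\le\sum w_t^2+O(\lambda^2)$ uniformly in $N$. Fix $\lambda>0$ so small that $R^2\le\gamma$.

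**A consequence of maximal rank.** Let $e(\theta)$ list the values of $f_\theta-f$ on $T_0\cup T_2$, and let $e_0$ be its part on $T_0$. Define
$$\Psi(\theta)=\sum_{t\in T_1}w_t^2\nabla f_\theta(t).$$
By (5), $\Psi(\theta_0)=0$. Also by (5), there is a matrix $\Lambda$ with $\sum_tw_t^2\nabla u(t)=\Lambda(u|_{T_0})$ for all $u\in V$.

The map $e$ has rank $\dim V$ at $\theta_0$. By maximality it has this rank nearby, and evaluation on $T_0\cup T_2$ is injective on $V_\theta$ there. Thus $\ker de\subset\ker d\Psi$ near $\theta_0$. By the constant rank theorem, $\Psi-\Lambda e_0$ is locally a $C^1$ function of $e$. Its value and differential vanish at $\theta_0$, so
$$\Psi(\theta)=\Lambda e_0+o(\|e\|). \tag{7}$$

**Local minimality.** Since $W_1$ is invertible, every network near the candidate has the form $\lambda f_\theta(t+\eta y)$, with $(\theta,\eta)$ near $(\theta_0,0)$. Let $\Delta$ be the change in the output vector. At $t\in T_1$, its two entries differ by
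$$2\lambda w_t\,\eta^T\nabla f_\theta(t)+2\lambda^2w_tf(t)\,\eta^T\nabla^2f(t)\eta+o(\|\eta\|^2). \tag{8}$$
By (6) and (8), there is $c_0>0$, independent of $N$, such that near the candidate
$$\|\Delta\|^2\ge N\lambda^2\|e_0\|^2+c_0\lambda^2\|\eta\|^2 .$$
Hence also $\|e\|=O(\|\Delta\|+\|\eta\|)=O(\|\Delta\|)$.

Now multiply (8) by $w_t$ and sum over $T_1$. The second term contributes a nonpositive amount, by (6). Using (7),
$$\langle r,\Delta\rangle\le2\lambda\|\Lambda\|\|\eta\|\|e_0\|+o(\|\Delta\|^2)\le\Big(\frac{\|\Lambda\|}{\lambda\sqrt{Nc_0}}+o(1)\Big)\|\Delta\|^2 .$$
For large $N$, the change in risk, $\frac12\|\Delta\|^2-\langle r,\Delta\rangle$, is therefore nonnegative near the candidate. $\square$

## A3 Proof of Theorem 3

**Part 1 under (C3.1).** Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[s_-,s_+]$, and fix a row vector $u$.

Suppose some unit has output weight $a\ne0$. Add $t\operatorname{sign}(a)\,u\tilde X$ to its preactivation, with $t>0$. The output changes by $t|a|\,u\tilde XD_t$ for some $D_t\in\mathcal D$. Local minimality gives $\langle r,u\tilde XD_t\rangle\le O(t)$. Any limit point $D$ of $D_t$ as $t\to0$ thus satisfies $rD\tilde X^Tu^T\le0$.

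If all output weights vanish, every nearby choice of the first layer is also a local minimum, with the same residual. Then $r$ is orthogonal to a unit's output both before and after adding $t\,u\tilde X$, so $\langle r,u\tilde XD_t\rangle=0$.

In both cases, no $u$ strictly separates the origin from the compact convex set $\{rD\tilde X^T:D\in\mathcal D\}$. So this set contains the origin.

**Part 1 under (C3.2).** We adapt the null-space perturbations that Laurent & von Brecht (2018b) and Yun et al. (2019) use for linear networks. Let $a=W_{H+1}$ if this is nonzero, and let $a=e_1^T$ otherwise. With $r$ and $a$ frozen, regard $G=\langle r,aA_H\rangle$ as a function of the first $H$ layers.

We claim that $\nabla G=0$ at every point near $\hat\theta$ that has the same $Z_1,\dots,Z_H$. If $W_{H+1}\ne0$, such a point has the same risk as $\hat\theta$. It is therefore a local minimum, and $\nabla G=-\nabla\ell=0$ there. If $W_{H+1}=0$, all nearby choices of the first $H$ layers are local minima with residual $r$. Then $rA_H^T=0$ for all of them, so $G\equiv0$ near $\hat\theta$.

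By backpropagation, the claim says that $\Delta_j\tilde A_{j-1}^T=0$ at these points, where
$$\Delta_H=h'(Z_H)\circ(a^Tr),\qquad\Delta_j=h'(Z_j)\circ(W_{j+1}^T\Delta_{j+1}),$$
and $\circ$ is the entrywise product.

Let $j_0$ be the largest $j\in\{1,\dots,H-1\}$ for which $\tilde A_j$ has linearly independent rows. Put $j_0=0$ if there is none. For $j_0<j<H$, choose a relation $n_j^TA_j+c_j\mathbf 1^T=0$ with $n_j\neq0$, scaled so that $[n_j]_{k_j}=1$ for some index $k_j$. Choose $k_H$ with $[a]_{k_H}\ne0$.

For $j_0<j<H$ and small $t_j$, make the replacements
$$W_{j+1}\to W_{j+1}+t_je_{k_{j+1}}n_j^T,\qquad b_{j+1}\to b_{j+1}+t_jc_je_{k_{j+1}}.$$
No preactivation changes. So row $k_{j_0+1}$ of $\Delta_{j_0+1}\tilde A_{j_0}^T$, which is a polynomial in the $t_j$, vanishes identically. Its coefficient of $\prod_jt_j$ is $[a]_{k_H}\,rD\tilde A_{j_0}^T$, where $D$ is diagonal with
$$D_{ii}=\prod_{j=j_0+1}^Hh'\big([Z_j]_{k_j,i}\big).$$
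If $j_0=0$, this proves Part 1. Otherwise $\tilde A_{j_0}$ has at least $m$ independent rows, and hence rank $m$. Then $rD=0$, so $r=0$ and Part 1 is trivial.

**Part 2.** Let $y$ be the centered label vector and let $p$ be its projection onto the row space of $\tilde X$. We may assume $r\ne0$ and $p\neq0$, since otherwise the bound is trivial.

Because $\langle r,y\rangle=\|r\|^2$, we have $\angle(r,y)=\pi/2-\alpha$. Also $\angle(y,p)=\alpha_{\rm lin}$, and Part 1 gives $\angle(r,pD)=\pi/2$.

The angle between $p$ and $pD$ is bounded by Kantorovich's inequality. Explicitly, $(D-s_-^HI)(s_+^HI-D)\succeq0$ gives
$$(s_-^H+s_+^H)\langle p,pD\rangle\ge\|pD\|^2+(s_-s_+)^H\|p\|^2\ge2(s_-s_+)^{H/2}\|p\|\|pD\|,$$
so $\angle(p,pD)\le\tau_H$. The triangle inequality for angles now yields
$$\pi/2\le(\pi/2-\alpha)+\alpha_{\rm lin}+\tau_H .\qquad\square$$

## A4 Proof of Theorem 4

We use the local linearity argument of Yun et al. (2019), with a mixed sign pattern in place of their all-positive one. Let $z$ be an affine function that is nonzero at every input. Let $S$ be diagonal, with entry $s_+$ where $z(x_i)>0$ and $s_-$ elsewhere. Define
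$$\mathcal T=\{u\tilde XS^H+c\mathbf 1^T:u\in\mathbb R^{1\times(d_x+1)},\ c\in\mathbb R\}.$$

Consider the open set of parameters on which every hidden preactivation has the same strict signs as $z$. There $A_j=Z_jS$, so the output is a combination of the rows of $\tilde XS^H$ and the vectors $\mathbf 1^TS^j$. Each $\mathbf 1^TS^j$ is a combination of $\mathbf 1^T$ and $\mathbf 1^TS^H$. Hence the output lies in $\mathcal T$.

Every element of $\mathcal T$ is attained on this open set. Give the first unit of the first layer the preactivation $u\tilde X+Mz$, with $M$ large, and give the other units $Mz$. In each later hidden layer, let unit 1 read unit 1, and let all other units read unit 2. Output the difference of units 1 and 2, plus $c$.

It follows that the orthogonal projection of $Y$ onto $\mathcal T$ is the output of a local minimum.

**Part 1.** Put $\sigma=\rho^H$. Take $z(x)=v^Tx-t$ with $v\perp\beta$ and $\Pr(z>0)=1/(1+\sigma)$. Let $\omega(x)$ equal $\sigma$ where $z>0$ and $1$ elsewhere. Then $\mathcal T$ is spanned by the sampled functions $1$, $\omega$ and $\omega[x]_k$. Their population Gram matrix is nonsingular, so the explained variance converges almost surely to its population value.

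Use orthonormal coordinates whose first axis is along $\beta$. Both $y$ and $\omega[x]_1$ are then orthogonal to all the other spanning functions. Since $\mathbb E\omega=2\sigma/(1+\sigma)$ and $\mathbb E\omega^2=\sigma$, the explained variance is
$$\|\beta\|^2\frac{(\mathbb E\omega)^2}{\mathbb E\omega^2}=\|\beta\|^2\frac{4\sigma}{(1+\sigma)^2}.$$
Linear regression explains $\|\beta\|^2$ in the limit, which proves Part 1.

**Part 2.** Take the inputs $(1,\pm a)$ and $(-1,\pm b)$ with $a,b>0$, the labels $\pm y_1$ and $\pm y_2$, and $z(x)=[x]_1$. Identify the vectors that are odd within each pair with $\mathbb R^2$. Linear regression projects $(y_1,y_2)$ onto the line through $(a,b)$. Our local minimum projects it onto the line through $(\sigma a,b)$.

As $b/a$ varies, the angle between these two lines takes every value in $(0,\tau_H]$, with $\tau_H$ attained at $b/a=\sqrt\sigma$. Make it equal to $\min\{\tau_H,\pi/2-\alpha_{\rm lin}\}$. Place $(y_1,y_2)$ at angle $\alpha_{\rm lin}$ from $(a,b)$, on the side away from $(\sigma a,b)$. The two angles add, which gives the stated value of $\alpha$. $\square$
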